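# How Long Does an In-Context Learner Remember Its Prompt?

Claude

*Autonomous unpublished manuscript*

## Abstract

A model with context window $S$ that reads its own outputs loses sight of the prompt after $S$ steps, but its outputs keep passing the inferred task forward. We determine how long this indirect memory lasts for the Bayes-optimal predictor, under every distribution over tasks with conditionally i.i.d. samples. The relaxation time of the generated windows is $\Theta(S/\gamma_S)$ with universal constants, where $\gamma_S$ is a static quantity controlled by the epistemic uncertainty that one window leaves. Earlier general results give bounds that are exponential in $S$ or of order $S^3/\gamma_S$. The proof starts from the observation of Liu, Cai, Chen and Li that, given the task, the window forgets its past in $S$ steps. We transfer this property to a process that never sees the task. The memory time is $\Theta(S^2)$ for in-context linear regression with unknown noise, and exponential for a finite pool of tasks. The theorem also shows that systematic-scan and random-scan Gibbs samplers have the same relaxation time, up to a universal factor, on every mixture of i.i.d. laws.

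## 1 Introduction

In-context learning (ICL) is often modeled as inference of a latent task from the samples in a prompt (Xie et al., 2022). When a model with a finite context window generates a long sequence, its own outputs gradually replace those samples. The successive windows form a Markov chain, and the prompt matters until this chain mixes. Zekri et al. (2024) studied how many steps this takes and gave a bound exponential in the window length. To our knowledge, the true order has remained open for general task distributions, even for the Bayes-optimal predictor.

Liu, Cai, Chen and Li (2024) analyze a different chain, formed by the windows of a *training* sequence. They condition on the task and observe that this chain mixes as soon as the window has been refilled. They use this to study generalization and do not consider generation. During generation, each new sample depends on the samples it will replace, so refilling the window does not erase it. We show that the task-conditioned chain nevertheless controls the generated one.

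We make three contributions.

- For every task distribution and window length, we determine the relaxation time of generation up to a universal constant (Theorem 3.2). No smoothness, dimension or positivity assumption is needed. We also obtain a total variation bound for a random prompt (Corollary 3.3).

- We answer the scan-order question of Diaconis (2013) and Levin and Peres (2017), in its relaxation-time form, for all mixtures of i.i.d. laws (Corollary 3.4).

- We evaluate the memory time for linear regression, for Dirichlet priors on a vocabulary, and for finite task pools (Section 4).

Further literature is discussed in Section A.

## 2 Problem Setup

A task $\theta$ is drawn from a prior $\pi$. Given $\theta$, the samples $Z_1,Z_2,\dots$ are i.i.d. with law $\nu_\theta$. A sample may be a token or a pair $(x,y)$. All spaces are standard Borel, and $Z_1$ is not almost surely constant. Write $\mu_n$ for the law of $Z_{1:n}$. By de Finetti's theorem, this covers every infinite exchangeable sequence.

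Fix a window length $S\ge2$. The Bayes-optimal predictor under logarithmic loss is the conditional law $p_S(\cdot\mid z_{1:S})$ of $Z_{S+1}$ given $Z_{1:S}=z_{1:S}$.

**Definition 2.1 (Generation chain).** Draw a prompt $\hat Z_{1:S}\sim\mu_S$. For $t=0,1,\dots$, set $W_t=\hat Z_{t+1:t+S}$ and draw $\hat Z_{t+S+1}\sim p_S(\cdot\mid W_t)$.

By induction, any $S+1$ consecutive terms of $\hat Z$ have law $\mu_{S+1}$. Thus $(W_t)$ is a stationary Markov chain with marginal $\mu_S$. It is generally not reversible.

Let $\rho(U,V)$ denote the maximal correlation, the supremum of $\mathrm{Corr}(f(U),g(V))$ over square-integrable $f,g$. It is zero if either variable is constant.

**Definition 2.2 (Memory time).** Set
$$\rho_S(t)=\rho(W_0,W_t),\qquad \tau_S=\inf\{t:\rho_S(t)\le1/2\}.$$

The number $\rho_S(t)$ is the norm of the $t$-step transition operator on centered functions. Hence $\tau_S$ is the $L^2$ relaxation time, and $\rho_S(r\tau_S)\le2^{-r}$ for integers $r\ge1$. Throughout, $C$ denotes a universal constant whose value may change from line to line.

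### 2.1 Motivation for the uncertainty constants

A learner that is sure of its task reproduces it faithfully, while an unsure learner drifts. This suggests measuring the smallest fraction of epistemic uncertainty that a window leaves:
$$\varepsilon_S=1-\rho(\theta,Z_{1:S})^2=\inf_h\frac{\mathbb E\,\mathrm{Var}(h(\theta)\mid Z_{1:S})}{\mathrm{Var}\,h(\theta)}.$$
The second expression applies when $\theta$ is not constant.

The exact answer involves a close relative of $\varepsilon_S$. Let $Z^{(i)}$ be $Z_{1:S}$ with its $i$-th entry replaced by $Z_{S+1}$, and define
$$\gamma_S=\inf_f\frac{\sum_{i=1}^S\mathbb E\big[(f(Z_{1:S})-f(Z^{(i)}))^2\big]}{2\,\mathrm{Var}f(Z_{1:S})}.$$
The infima run over functions of finite positive variance. The constant $\gamma_S$ is small when some statistic varies across prompts but is stable under resampling one example from the same task. It depends only on the law of $S+1$ training samples.

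## 3 Memory Time under an Arbitrary Task Distribution

We first relate the two constants.

**Proposition 3.1.** *For every task distribution,*
$$\varepsilon_S\le\gamma_S\le\min\Big\{S\varepsilon_S,\ \ 2\varepsilon_{\lfloor S/2\rfloor},\ \ \frac{\varepsilon_1}{\varepsilon_1+S(1-\varepsilon_1)}\Big\}\le1.$$

The following theorem is the main result.

**Theorem 3.2.** *There is a universal constant $C$ such that, for every task distribution and every $S\ge2$,*
$$\frac{S}{4\gamma_S}\le\tau_S\le\frac{CS}{\gamma_S}.$$
*Both sides are infinite if $\gamma_S=0$. In particular, $S/(8\varepsilon_{\lfloor S/2\rfloor})\le\tau_S\le CS/\varepsilon_S$.*

If a single sample carries any information about the task, then $\varepsilon_1<1$, and $\tau_S\ge(1-\varepsilon_1)S^2/4$. Every nontrivial task distribution therefore has at least quadratic memory.

**Proof sketch.** We regard functions of the window as functions of the window and the task. With the task known, overwriting slot $i$ is a projection $E_i$. These projections commute, and their product is $\mathbb E[\,\cdot\mid\theta]$. This is the operator form of the observation of Liu et al. (2024). A generation step is $\Pi E_i$, where $\Pi$ averages over the posterior of the task.

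The projection $\Pi$ destroys commutativity, but it commutes with permutations of the slots. We therefore build test functions from permutations, so that $\Pi$ drops out of the inner products. A self-bounding inequality then controls the symmetric part of a function by the norm it loses during one pass through the window (Lemma D.3). Applying that inequality to shorter blocks controls the remaining part (Lemma D.4). The losses telescope over time, which gives the upper bound. The full proof is in Section C.2.

Let $\mathsf I_S=\mathsf I(\theta;Z_{1:S})$ be the mutual information, in nats.

**Corollary 3.3.** *If $\tau_S<\infty$, then for every integer $r\ge1$,*
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(W_{S+r\tau_S}\mid W_0),\,\mu_S\big)\le\frac{2(\mathsf I_S+1)}{r}.$$

**Comparison with previous results.** Zekri et al. (2024) prove the rate $(1-2\epsilon)^{\lfloor t/S\rfloor-1}$, where $\epsilon$ is the smallest $S$-step transition probability between full windows. For a vocabulary of size $q$ we have $\epsilon\le q^{-S}$, so this rate has a time scale of at least order $Sq^S$. Their result covers general language models and worst-case prompts, which ours does not.

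A better bound follows by viewing generation as a systematic-scan Gibbs sampler, as in Section C.4. The general comparisons of Anshu, Arad and Vidick (2016), Gaitonde and Mossel (2024) and Kwon (2026) then give $\tau_S=O(S^3/\gamma_S)$. Theorem 3.2 removes the extra factor $S^2$. Our lower bound is a version of the quantum union bound (Gao, 2015), which Kwon (2026) also applies to Gibbs samplers. The upper bound is the new part.

**Extension of Theorem 3.2 to Gibbs sampling.** Diaconis (2013) and Levin and Peres (2017) asked whether updating coordinates in a fixed order is about as fast as updating random coordinates. In general it is not (Roberts and Rosenthal, 2016; He et al., 2016), and Gaitonde and Mossel (2024) point to the lack of conditions under which it is. Being a mixture of i.i.d. laws is such a condition.

**Corollary 3.4.** *Let $\mu_n$ be any mixture of i.i.d. laws on $n\ge3$ coordinates. Let $t_{\rm rand}$ be the inverse spectral gap of its random-scan Gibbs sampler. Let $t_{\rm scan}$ be the number of single-coordinate updates after which a systematic scan has norm at most $1/2$ on centered functions. Then*
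$$t_{\rm rand}/6\le t_{\rm scan}\le C\,t_{\rm rand}.$$

The mixture may depend on $n$. By the Hubbard–Stratonovich representation, the corollary therefore includes ferromagnetic mean-field Ising and Potts models at every temperature and in every uniform field. Permutation invariance alone is insufficient. For the uniform law on $\{0,e_1,\dots,e_n\}\subset\{0,1\}^n$, systematic scan is slower by a factor of order $n^2$ (Gaitonde and Mossel, 2024; Kwon, 2026).

## 4 Memory Time under Specific Task Distributions

### 4.1 Linear regression with unknown noise

Take the task distribution of Liu et al. (2024):
$$\sigma^{-2}\sim\mathrm{Gamma}(a,b),\qquad w\mid\sigma\sim\mathcal N(\bar w,\sigma^2I_d),$$
where $a$ is the shape and $b$ the rate. A sample is $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and $y\mid x,w,\sigma\sim\mathcal N(w^\top x,\sigma^2)$.

**Proposition 4.1.** *If $a\ge3$ and $S\ge4d+6$, then $S^2/32\le\tau_S\le C(1+d/a)S^2$.*

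### 4.2 Dirichlet prior on a vocabulary

Let $\nu_\theta=\theta$ be a distribution on $q\ge2$ tokens. Draw it from a Dirichlet prior whose positive parameters sum to $\alpha$.

**Proposition 4.2.** *Here $\gamma_S=\alpha/(\alpha+S)$. Hence $\tau_S=\Theta(S+S^2/\alpha)$, uniformly in the vocabulary size and the parameters.*

### 4.3 Finite pool of tasks

Let $\pi$ give positive mass to $K\ge2$ tasks with distinct, mutually absolutely continuous laws. Denote their densities by $f_1,\dots,f_K$ and their Chernoff informations by
$$c_{ij}=-\log\inf_{0\le s\le1}\int f_i^sf_j^{1-s}\in(0,\infty).$$

**Proposition 4.3.** *For a fixed pool,*
$$\lim_{S\to\infty}\frac{\log\tau_S}{S}=\max_{\emptyset\ne U\subsetneq[K]}\ \min_{i\in U,\,j\notin U}c_{ij}.$$

Thus the Bayes predictor for a memorized pool of regression tasks has exponential memory, while the predictor for the continuous prior behind that pool has quadratic memory.

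## 5 Conclusion and Limitations

For conditionally i.i.d. tasks, one static constant determines how long a Bayes-optimal learner remembers its prompt. The result has three limitations. First, it concerns relaxation time and random prompts, and does not determine worst-case total variation mixing. Second, the proof uses exchangeability and does not cover tasks with Markov samples. Third, it concerns the exact Bayes predictor. If a trained model has excess logarithmic loss $\delta$ on a full window, the chain rule gives Kullback–Leibler divergence $t\delta$ between $t$ steps of the two generation processes. Its risk alone therefore guarantees agreement only for $t\ll1/\delta$.

## A Related Works

**Learning from generated data.** In Bayesian iterated learning, each learner replaces the whole data set at once (Griffiths and Kalish, 2007). This gives a reversible chain whose spectral gap is $\varepsilon_S$ (Liu, Wong and Kong, 1994). Its spectrum is known for several conjugate families (Diaconis, Khare and Saloff-Coste, 2008; Khare and Zhou, 2009). The Dirichlet eigenvalues in Section C.6 come from that literature. With a Beta prior, our generation chain is the finite-memory Pólya urn of Alajaji and Fuja (1994), whose autocorrelations are studied by Mori et al. (2021).

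**Systematic scan.** Blanca and Rafid (2026a) prove cutoff for the mean-field Potts model below its metastability threshold. In that regime their worst-case result gives information that ours does not. Blanca and Rafid (2026b) obtain general bounds that lose the square of the interaction degree. For the mixtures considered here, that degree is typically $n-1$.

**Tools.** We use the decomposition of Hoeffding (1948) and Efron and Stein (1981), conditionally on the task. The operator $L$ below is the random-transposition Laplacian (Diaconis and Shahshahani, 1981). Its increments along nested sets are, up to normalization and a shift, the classical Jucys–Murphy elements. Step 1 of Lemma D.3 is a discrete analogue of the standard energy estimate for parabolic equations.

## B Operator Model

Let $\mathcal H$ be the real space of square-integrable functions of $(\theta,Z_{1:S})$. Let $\mathcal V$ be the subspace of functions of $Z_{1:S}$ alone, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. Inequalities between operators are inequalities of quadratic forms, and $[m]=\{1,\dots,m\}$.

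Let $E_i$ be conditional expectation given $\theta$ and all samples except $Z_i$. Set $D_i=1-E_i$ and $E_J=\prod_{i\in J}E_i$. By conditional independence, these are commuting orthogonal projections, and
$$E_{[S]}=\mathbb E[\,\cdot\mid\theta].$$

Let $s_{ij}$ swap slots $i$ and $j$, with $s_{ii}=1$. This operator is self-adjoint and unitary. It commutes with $\Pi$, and with $D_k$ for $k\ne i,j$. Moreover,
$$s_{ij}D_is_{ij}=D_j,\qquad s_{ij}E_iE_j=E_iE_j.$$
Let $\Sigma$ be the average over all permutations of $[S]$. It is an orthogonal projection, and $E_{[S]}\le\Sigma$.

For $J\subset[S]$, set $\Lambda_J=\sum_{\{i,j\}\subset J}(1-s_{ij})$. Relative to a block $I\subset[S]$ of size $m\ge1$, define
$$N=\sum_{i\in I}D_i,\qquad L=\frac{\Lambda_I}{m},\qquad L_i=\frac1m\sum_{k\in I}(1-s_{ik}),\qquad L^{(i)}=L-L_i=\frac{\Lambda_{I\setminus\{i\}}}{m}.$$
The block is $[S]$ unless another is specified. The following facts are immediate.

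- These operators are nonnegative, with $L_i\le2$, $N\le m$ and $\sum_{i\in I}L_i=2L$.
- Both $N$ and $L$ commute with all permutations of $I$. Hence $N,L,L_i$ commute with one another for each fixed $i$.
- $L^{(i)}$ commutes with $D_i$.
- $L$ and $L_i$ commute with $\Pi$, and so preserve $\mathcal V$.

The $D_i$ and $s_{ij}$ generate a finite-dimensional algebra, so $N,L,L_i,L^{(i)}$ have finite spectra. Since $1-s_{ij}\le2(1-E_iE_j)\le2(D_i+D_j)$, we also have
$$L\le2N.\tag{1}$$

By the definition of $\gamma_S$ and the symmetry of maximal correlation,
$$\gamma_S=\inf_f\langle f,Nf\rangle,\qquad\varepsilon_S=\inf_f\langle f,(1-E_{[S]})f\rangle,\tag{2}$$
where $f$ runs over centered unit vectors in $\mathcal V$.

Finally, store the window in a circular buffer, so that step $t$ overwrites slot $t$ modulo $S$. Overwriting slot $i$ has transition operator
$$T_if=\mathbb E[f(Z^{(i)})\mid Z_{1:S}]=\Pi E_if=f-\Pi D_if,\qquad f\in\mathcal V.$$
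Each $T_i$ is self-adjoint on $\mathcal V$. The buffer at time $t$ is a fixed rotation of $W_t$. Taking the adjoint of $T_1\cdots T_t$ therefore gives
$$\rho_S(t)=\sup\{\|T_t\cdots T_1f\|:\ f\in\mathcal V\text{ centered},\ \|f\|=1\},\tag{3}$$
with slot indices read modulo $S$.

## C Proofs of the Results in the Main Paper

### C.1 Proof of Proposition 3.1

We have $1-E_{[S]}\le N\le S(1-E_{[S]})$. By (2), this gives $\varepsilon_S\le\gamma_S\le S\varepsilon_S$.

Suppose $\mathrm{Var}\,\phi(Z_1)=1$ and $\mathbb E\,\mathrm{Var}(\phi(Z_1)\mid\theta)=\varepsilon$. The symmetric function $f=\sum_i\phi(Z_i)$ satisfies
$$\langle f,Nf\rangle=S\varepsilon,\qquad\mathrm{Var}f=S\varepsilon+S^2(1-\varepsilon).$$
Letting $\varepsilon\downarrow\varepsilon_1$ gives the third upper bound, which is at most one.

Let $r=\lfloor S/2\rfloor$. The remaining bound is now trivial if $\varepsilon_r\ge1/2$. Otherwise, choose a centered unit function $g(Z_{1:r})$ with $\varepsilon=\mathbb E\,\mathrm{Var}(g\mid\theta)<1/2$. Let $g_k$ be its component in the eigenspace $\{N=k\}$. Then $g_k=E_Jg_k$ for $J=[S]\setminus[r]$. Averaging $E_J$ over all sets of size $S-r$ shows that, on this eigenspace,
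$$\Sigma E_J\Sigma=\frac{\binom rk}{\binom Sk}\,\Sigma\le2^{-k}.$$
Thus $f=\Sigma g$ satisfies $\langle f,Nf\rangle\le\sum_{k\ge1}k2^{-k}\|g_k\|^2\le\varepsilon/2$. Also $\|f\|^2\ge\|g_0\|^2\ge1/2$. Hence $\gamma_S\le\varepsilon$, and we let $\varepsilon\downarrow\varepsilon_r$. ∎

### C.2 Proof of Theorem 3.2

Let $F_0\in\mathcal V$ be a centered unit vector. Set $F_t=T_tF_{t-1}$ and $u_t=D_tF_{t-1}$. Every $F_t$ is centered, and
$$\|F_t\|^2\le\|E_tF_{t-1}\|^2=\|F_{t-1}\|^2-\|u_t\|^2.$$
Hence $\sum_{t\ge1}\|u_t\|^2\le1$.

*Upper bound.* Assume $\gamma_S>0$. The projection $\Sigma$ commutes with $N$, and $\Sigma=\Sigma e^{-4L}$. By (2) and $E_{[S]}\le\Sigma$,
$$\|F_t\|^2=\|\Sigma F_t\|^2+\|(1-\Sigma)F_t\|^2\le\frac{\|N^{1/2}e^{-4L}F_t\|^2}{\gamma_S}+\|(1-E_{[S]})F_t\|^2.$$
Apply Lemma D.3(a), with all $\xi_i=0$, to each successive pass through the buffer. Since $L^{(i)}\ge0$, this gives
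$$\sum_{t\ge0}\|N^{1/2}e^{-4L}F_t\|^2\le CS\sum_{t\ge1}\|u_t\|^2\le CS.$$
Apply Lemma D.4 at every starting time, after relabeling the slots cyclically. Since $\sum_{i\le S}\log(S/i)\le S$, this gives
$$\sum_{t\ge0}\|(1-E_{[S]})F_t\|^2\le C\sum_{i=1}^S\Big(1+\log\frac Si\Big)\sum_{t\ge0}\|u_{t+i}\|^2\le CS.$$
As $\gamma_S\le1$, we obtain $\sum_t\|F_t\|^2\le CS/\gamma_S$. The norms $\|F_t\|$ are nonincreasing, so (3) yields
$$(t+1)\rho_S(t)^2\le CS/\gamma_S.$$
This proves the upper bound.

*Lower bound.* Since $\Pi F_0=F_0$,
$$\|F_0-F_t\|^2\le\|F_0-E_tF_{t-1}\|^2=\|D_tF_0\|^2+\|E_t(F_0-F_{t-1})\|^2.$$
By induction, $\|F_0-F_t\|^2\le\sum_{i=1}^t\|D_iF_0\|^2$. As $F_0$ runs over the $S$ cyclic rotations of a centered unit vector $f\in\mathcal V$, the right side has average $(t/S)\langle f,Nf\rangle$. By (2) and (3),
$$\rho_S(t)\ge1-\sqrt{t\gamma_S/S}.$$
Hence $\rho_S(t)\le1/2$ requires $t\ge S/(4\gamma_S)$. The last assertion of the theorem follows from Proposition 3.1. ∎

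### C.3 Proof of Corollary 3.3

Assume $\mathsf I_S<\infty$. The generated sequence is Markov of order $S$, and any $S+1$ consecutive terms have law $\mu_{S+1}$. The chain rule, exchangeability and data processing give
$$\begin{aligned}
\mathsf I(W_0;W_S)&=\sum_{j=1}^S\mathsf I(\hat Z_{j:S};\hat Z_{S+j}\mid\hat Z_{S+1:S+j-1})\\
&=\sum_{j=1}^S\mathsf I(Z_{j+1:S+1};Z_j\mid Z_{1:j-1})\le\sum_{j=1}^S\mathsf I(\theta;Z_j\mid Z_{1:j-1})=\mathsf I_S.
\end{aligned}$$
So $(W_0,W_S)$ has a density $\varphi$ with respect to $\mu_S\otimes\mu_S$, and $\iint\varphi\log^+\varphi\le\mathsf I_S+1$.

Split $\varphi=\min\{\varphi,2^r\}+(\varphi-2^r)_+$. For almost every prompt, the first part has $L^2(\mu_S)$ norm at most $2^{r/2}$. A further $r\tau_S$ steps contract its centered part by $2^{-r}$. The second part has expected mass at most $(\mathsf I_S+1)/(r\log2)$. The expected total variation distance is therefore at most
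$$2^{-r/2-1}+\frac{\mathsf I_S+1}{r\log2}\le\frac{2(\mathsf I_S+1)}r.\qquad∎$$

### C.4 Proof of Corollary 3.4

Put $S=n-1$. By symmetry, we may take the scan order to be $1,\dots,n$. Deleting the coordinate that is about to be updated turns the stationary scan into the generation chain.

For $t\ge1$, the initial configuration, $W_0$, $W_{t-1}$ and the configuration after $t$ updates form a Markov chain in that order. The two windows are also functions of the respective configurations. By data processing, the two configurations have maximal correlation $\rho_S(t-1)$. Hence $t_{\rm scan}=\tau_S+1$.

It remains to show that $t_{\rm rand}=n/\gamma_S$, after which Theorem 3.2 gives the claim. Let $Q_i$ be conditional expectation given $Z_{[n]\setminus\{i\}}$, and set $H=\sum_{i\le n}(1-Q_i)$. The random-scan operator is $1-H/n$.

The operators $H$ on $L^2(\mu_n)$ and $\Pi N$ on $L^2(\mu_S)$ commute with symmetrization. Both are at least one on functions whose symmetrization vanishes. For $\Pi N$, this follows from $N\ge1-E_{[S]}\ge1-\Sigma$. For $H$, use $\|(1-Q_i)f\|\ge\|D_if\|$ and the same inequality on $n$ slots.

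Let $A$ send a centered symmetric function $f(Z_{1:n})$ to the centered symmetric function $Q_nf$ of $Z_{1:S}$. Its adjoint is $A^*h=n^{-1}\sum_ih(Z_{[n]\setminus\{i\}})$. On these spaces,
$$nA^*A=n-H,\qquad nAA^*=1+\sum_{i\le S}T_i=n-\Pi N.$$
Since $\|A^*A\|=\|AA^*\|$, the spectra of $H$ and $\Pi N$ on centered symmetric functions have the same infimum. It is at most one, by the symmetric test function in Section C.1. It is therefore the infimum over all centered functions in both cases, and equals $\gamma_S$. ∎

### C.5 Proof of Proposition 4.1

*Lower bound.* Let $r=\lfloor S/2\rfloor$. The coordinate $w_1$ has variance $\mathbb E\sigma^2$. By Lemma E.4, least squares on $r$ samples estimates it with mean squared error $\mathbb E\sigma^2/(r-d-1)$. Hence $\varepsilon_r\le1/(r-d-1)\le4/S$, and Theorem 3.2 gives $\tau_S\ge S^2/32$.

*Upper bound.* Fix a square-integrable $h(w,\sigma)$, and put $V=\mathbb E\,\mathrm{Var}(h\mid Z_{1:S})$.

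The statistic $\|w-\bar w\|^2/2$ of $w$ is sufficient for $\sigma$. Lemma E.2 with shapes $a$ and $d/2$ gives
$$\rho(w,\sigma)^2\le\frac{d/2}{a-1+d/2}.$$
By Lemma E.1(c),
$$\mathrm{Var}\,h\le2(1+d/a)\big(\mathbb E\,\mathrm{Var}(h\mid w)+\mathbb E\,\mathrm{Var}(h\mid\sigma)\big).$$

Given $w$, the precision $\sigma^{-2}$ is Gamma with shape $a+d/2$, and $\frac12\sum_i(y_i-w^\top x_i)^2$ is sufficient for it. Lemma E.2 with shapes $a+d/2$ and $S/2$ gives
$$\mathbb E\,\mathrm{Var}(h\mid w)\le(1+S)\,\mathbb E\,\mathrm{Var}(h\mid w,Z_{1:S})\le(1+S)V.$$

Given $\sigma$ and the design matrix $X$, the weights and labels are jointly Gaussian. Their squared maximal correlation is $\|X\|^2/(1+\|X\|^2)$. Since $X$ is independent of the task,
$$V\ge\mathbb E\,\mathrm{Var}(h\mid\sigma,Z_{1:S})\ge\mathbb E\Big[\frac1{1+\|X\|^2}\Big]\,\mathbb E\,\mathrm{Var}(h\mid\sigma).$$
Lemma E.4 and Markov's inequality give $\mathbb P(\|X\|\le4\sqrt S)\ge1/2$. The first factor on the right is therefore at least $1/(34S)$.

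Combining these bounds gives $1/\varepsilon_S\le C(1+d/a)S$. Theorem 3.2 completes the proof. ∎

### C.6 Proof of Proposition 4.2

Consider the self-adjoint operator $h\mapsto\mathbb E[\mathbb E[h(\theta)\mid Z_{1:S}]\mid\theta]$. By the Dirichlet moment formula and the multinomial factorial moment formula, it multiplies every monomial of degree $k$ by
$$\prod_{i=0}^{k-1}\frac{S-i}{\alpha+S+i},$$
up to terms of lower degree. It thus has this eigenvalue on orthogonal polynomials of degree $k$. Polynomials are dense, and the largest value for $k\ge1$ is $S/(\alpha+S)$. Hence $\varepsilon_S=\alpha/(\alpha+S)$, including for $S=1$. The lower bound and the third upper bound of Proposition 3.1 now coincide. ∎

### C.7 Proof of Proposition 4.3

Here $\asymp$ hides constants that depend only on the pool weights. Let $b_{ij}=\mathbb E[\pi(i\mid Z_{1:S})\pi(j\mid Z_{1:S})]$ and $b(U)=\sum_{i\in U,j\notin U}b_{ij}$. Then
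$$\mathbb E\,\mathrm{Var}(h\mid Z_{1:S})=\sum_{i<j}b_{ij}(h_i-h_j)^2.$$
It follows that $\varepsilon_S\asymp\min_Ub(U)$, over nonempty proper subsets. For the upper bound, take $h$ to be an indicator. For the lower bound, sort the values of $h$ and cut at the largest consecutive gap, which is at least $(\max h-\min h)/(K-1)$.

Writing $P_U=\sum_{i\in U}\pi_if_i^{\otimes S}$, we have
$$b(U)=\int\frac{P_UP_{U^c}}{P_U+P_{U^c}}\asymp\int\min\{P_U,P_{U^c}\}\asymp\max_{i\in U,\,j\notin U}\int\min\{f_i^{\otimes S},f_j^{\otimes S}\}.$$
Lemma E.3 now gives the exponential rate of $\varepsilon_S$. Proposition 3.1 and Theorem 3.2 give $1/(4\varepsilon_S)\le\tau_S\le CS/\varepsilon_S$, which proves the claim. ∎

## D Proofs of Lemmas

### D.1 Resampling and Swapping Slots

In Sections D.1 and D.2, fix a block $I$ of size $m$ and label its slots $1,\dots,m$. For $h\in\mathcal H$, define the seminorm
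$$|h|_i^2=\|L_i^{1/2}h\|^2+\frac1m\|N^{1/2}h\|^2.$$
We have $|h|_i\le\sqrt3\|h\|$. By (1),
$$\sum_i|h|_i^2=\langle h,(2L+N)h\rangle\le5\|N^{1/2}h\|^2.\tag{4}$$
If $\Phi$ is a function of $N,L,L_i$, then commutativity gives $|\Phi h|_i\le\|\Phi\|\,|h|_i$. We use this repeatedly.

**Lemma D.1 (Local comparisons).** *Let $h\in\mathcal H$ and $i\in I$.*

*(a) We have*
$$\Big|\|D_ih\|-m^{-1/2}\|N^{1/2}h\|\Big|\le\sqrt2\,\|L_i^{1/2}h\|.$$
*In particular, $\|D_ih\|\le\sqrt3\,|h|_i$.*

*(b) For $J\subset I$, let $B_J=\sum_{j\in J}L_j$. Then $\|B_Jh\|\le2\|Lh\|$ and $|B_Jh|_i\le C|(1+L)h|_i$.*

*Proof.* (a) Since $\|D_kh\|=\|D_is_{ik}h\|$, we have
$$\big|\|D_ih\|-\|D_kh\|\big|\le\|(1-s_{ik})h\|.$$
Take root mean squares over $k\in I$, using
$$\frac1m\sum_k\|(1-s_{ik})h\|^2=2\|L_i^{1/2}h\|^2.\tag{5}$$

(b) We have $0\le B_J\le2L$, and these operators commute. This proves the first claim. Since $N$ commutes with both, it also bounds the $N$-term of $|B_Jh|_i$.

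For the other term, let $J'$ be the image of $J$ under swapping $i$ and $k$. Then
$$(1-s_{ik})B_Jh=B_{J'}(1-s_{ik})h+(B_J-B_{J'})h.$$
The difference $B_J-B_{J'}$ is zero or $\pm(L_i-L_k)$. Therefore
$$\|(1-s_{ik})B_Jh\|\le2\|(1-s_{ik})Lh\|+\|L_ih\|+\|L_kh\|.$$
Take root mean squares over $k$. The claim follows from (5) and the bounds
$$\|L_ih\|^2\le2\|L_i^{1/2}h\|^2,\qquad\frac1m\sum_k\|L_kh\|^2\le\frac4m\langle h,Lh\rangle\le\frac8m\|N^{1/2}h\|^2.\qquad∎$$

Negative powers of $N$ are defined to be zero on its kernel, which is the range of $E_I$. In particular, $\|N^{-1/2}\|\le1$.

**Lemma D.2 (Weighted Efron–Stein inequality).** *For $h\in\mathcal H$,*
$$\|(1-E_I)e^{-3L}h\|^2\le\sum_i\|N^{-1/2}e^{-3L^{(i)}}D_ih\|^2.$$

*Proof.* The right side is $\langle h,N^{-1}Qh\rangle$, where $Q=\sum_iD_ie^{-6L^{(i)}}$. The operator $Q$ commutes with $N$ and with all permutations of $I$, hence with $L$. Both sides vanish on the kernel of $N$. It therefore suffices to consider a unit vector with $Nh=kh$ and $Lh=\lambda h$, where $k\ge1$.

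Add the spectral measures of $L^{(i)}$ at the vectors $D_ih$, and divide by $k$. The result is a probability measure with mean
$$\frac1k\sum_i\langle h,D_iL^{(i)}h\rangle=\lambda-\frac1k\Big\langle h,\sum_iD_iL_ih\Big\rangle\le\lambda.$$
The inequality holds because
$$\sum_iD_iL_i=\frac1m\sum_{\{i,j\}\subset I}(D_i+D_j)(1-s_{ij}),$$
and each summand is a product of commuting nonnegative operators. Jensen's inequality gives $k^{-1}\langle h,Qh\rangle\ge e^{-6\lambda}$, as required. ∎

### D.2 One Pass through a Block

The next lemma allows perturbations $\xi_i$, which are needed in Section D.3.

**Lemma D.3 (Block estimate).** *Let $G_0,\dots,G_m$ and $\xi_1,\dots,\xi_m$ belong to $\mathcal V$, with*
$$G_i=G_{i-1}-\Pi v_i-\xi_i,\qquad v_i=D_iG_{i-1}.$$
*Set $a_i=\|e^{-L^{(i)}}v_i\|$ and $A=(\sum_ia_i^2)^{1/2}+\sum_i\|\xi_i\|$. Then*

*(a) $\displaystyle\frac1m\sum_{i=0}^{m-1}\|N^{1/2}e^{-4L}G_i\|^2\le CA^2$;*

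*(b) $\|e^{-3L}(G_0-G_m)\|\le CA$.*

*Proof.* Define the finite quantities
$$M^2=\sum_{i=1}^m|e^{-4L}G_{i-1}|_i^2,\qquad\mathcal E=A(M+A).$$
We will prove the self-bounding inequality $M^2\le C\mathcal E$.

Choose $t_0\in\{0,\dots,m-1\}$ to minimize $\|N^{1/2}e^{-4L}G_{t_0}\|$. The minimum is at most $M$. Put
$$f=G_{t_0},\qquad\delta_i=G_i-f,\qquad R=\max_{0\le i\le m}\|e^{-3L}\delta_i\|.$$
By (4), $\sum_i|e^{-4L}f|_i^2\le5M^2$. Also $\|e^{-4L}\Pi v_i\|\le a_i$, since $\Pi$ commutes with $L$ and $e^{-4L}=e^{-3L-L_i}e^{-L^{(i)}}$. As $\delta_{i-1}+\delta_i=2G_{i-1}-2f-\Pi v_i-\xi_i$, it follows that
$$\sum_i|e^{-4L}(\delta_{i-1}+\delta_i)|_i^2\le C(M+A)^2.\tag{6}$$

*Step 1: displacement from $f$.* Let $B$ be the identity or one of the operators $B_J$. Set $y=Be^{-6L}(\delta_{i-1}+\delta_i)$, which belongs to $\mathcal V$. Then
$$d_i(B):=\langle\delta_i,Be^{-6L}\delta_i\rangle-\langle\delta_{i-1},Be^{-6L}\delta_{i-1}\rangle=-\langle y,v_i\rangle-\langle y,\xi_i\rangle.$$
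Here $\Pi$ has dropped out because $\Pi y=y$.

We have $D_iv_i=v_i$, and $D_i$ commutes with $L^{(i)}$. Hence
$$\begin{aligned}
|\langle y,v_i\rangle|&\le a_i\|D_ie^{L^{(i)}}y\|&&\text{(by Cauchy–Schwarz)}\\
&\le\sqrt3\,a_i\,|e^Ly|_i&&\text{(by Lemma D.1(a) and }\|e^{-L_i}\|\le1)\\
&\le Ca_i\,|(1+L)e^{-5L}(\delta_{i-1}+\delta_i)|_i&&\text{(by Lemma D.1(b))}\\
&\le Ca_i\,|e^{-4L}(\delta_{i-1}+\delta_i)|_i&&\text{(since }(1+x)e^{-x}\le1).
\end{aligned}$$
Lemma D.1(b) also gives $\|y\|\le CR$. By (6) and Cauchy–Schwarz, any choice of such operators $B^1,\dots,B^m$ satisfies
$$\sum_i|d_i(B^i)|\le CA(M+A+R).\tag{7}$$

Take every $B^i=1$ and telescope from $\delta_{t_0}=0$. This gives $R^2\le C\mathcal E+CAR$. Since $A^2\le\mathcal E$, we obtain
$$R^2\le C\mathcal E.\tag{8}$$
The right side of (7) is therefore at most $C\mathcal E$.

Next, telescope $\langle\delta_{j-1},L_je^{-6L}\delta_{j-1}\rangle$ from time $t_0$ and sum over $j$. Exchanging the sums and using (7) gives
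$$\sum_j\|L_j^{1/2}e^{-3L}\delta_{j-1}\|^2=\sum_{i>t_0}d_i(B_{\{i+1,\dots,m\}})-\sum_{i\le t_0}d_i(B_{[i]})\le C\mathcal E.\tag{9}$$

*Step 2: asymmetry of $f$.* We have $D_jf=v_j-D_j\delta_{j-1}$. Also $e^{-3L^{(j)}}=e^{3L_j}e^{-3L}$, with $\|e^{3L_j}\|\le e^6$. Lemma D.1(a) gives
$$\begin{aligned}
\|N^{-1/2}e^{-3L^{(j)}}D_jf\|&\le a_j+C|N^{-1/2}e^{-3L}\delta_{j-1}|_j\\
&\le a_j+C\|L_j^{1/2}e^{-3L}\delta_{j-1}\|+Cm^{-1/2}R.
\end{aligned}$$
Square and sum over $j$. By Lemma D.2, (8) and (9),
$$\|(1-E_I)e^{-3L}f\|^2\le C\mathcal E.$$
The operator $L$ vanishes on the range of $E_I$, and $2xe^{-2x}\le1$. Thus
$$\sum_j\|L_j^{1/2}e^{-4L}f\|^2=2\langle f,Le^{-8L}f\rangle\le\|(1-E_I)e^{-3L}f\|^2\le C\mathcal E.\tag{10}$$

*Step 3: closing the estimate.* Since $G_{j-1}=f+\delta_{j-1}$, inequalities (9) and (10) give
$$\sum_j\|L_j^{1/2}e^{-4L}G_{j-1}\|^2\le C\mathcal E.\tag{11}$$
Apply Lemma D.1(a) to $h=e^{-4L^{(j)}}G_{j-1}$, for which $\|D_jh\|\le a_j$. Since $h=e^{4L_j}e^{-4L}G_{j-1}$, we get
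$$m^{-1/2}\|N^{1/2}e^{-4L}G_{j-1}\|\le m^{-1/2}\|N^{1/2}h\|\le a_j+\sqrt2\,e^8\|L_j^{1/2}e^{-4L}G_{j-1}\|.$$
Together with (11), this proves $M^2\le CA(M+A)$. Hence $M\le CA$, which implies (a). Then (8) gives $R\le CA$, which implies (b). ∎

### D.3 Variance Given the Task

If the task were known, the variance $\mathbb E\,\mathrm{Var}(F_0\mid\theta)$ would equal the total loss in one pass through the window. The next lemma is the counterpart for generation.

**Lemma D.4.** *Let $F_0\in\mathcal V$. For $i\in[S]$, set $u_i=D_iF_{i-1}$ and $F_i=F_{i-1}-\Pi u_i$. Then*
$$\|(1-E_{[S]})F_0\|^2\le C\sum_{i=1}^S\Big(1+\log\frac Si\Big)\|u_i\|^2.$$

*Proof.* The projections $P_j=D_jE_{[j-1]}$ are mutually orthogonal and sum to $1-E_{[S]}$. With $\Delta_j=F_0-F_{j-1}$, we have
$$\|P_jF_0\|\le\|u_j\|+\|P_j\Delta_j\|.$$
Since $\Delta_1=0$ and $\|\Delta_2\|\le\|u_1\|$, it suffices to bound $\sum_{j\ge3}\|P_j\Delta_j\|^2$.

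Fix $j\ge3$. For $k\in\{2,\dots,j-1\}$, let $I_k=[j-1]\setminus\{k\}$. Since $s_{jk}P_js_{jk}=D_kE_{I_k}E_j$,
$$\|P_j\Delta_j\|\le\|D_kE_{I_k}\Delta_j\|+\|E_{I_k}(1-s_{jk})\Delta_j\|.\tag{12}$$
We will square this inequality and average over the $j-2$ values of $k$.

*The first term.* Work with the block $[j-1]$. The projections $D_kE_{I_k}$ have orthogonal ranges inside the eigenspace $\{N=1\}$. By (1), $L\le2$ on that eigenspace. Lemma D.3(b) gives
$$\sum_k\|D_kE_{I_k}\Delta_j\|^2\le e^{12}\|e^{-3L}\Delta_j\|^2\le C\sum_{i<j}\|u_i\|^2.\tag{13}$$

*The second term.* Work with the block $I_k$, of size $j-2$. The operator $1-s_{jk}$ commutes with $\Pi$ and with every $D_i$ for $i\in I_k$. The path $(1-s_{jk})F_t$, for $0\le t\le j-1$, therefore follows the recursion of Lemma D.3 at every step $i\in I_k$, with $v_i=(1-s_{jk})u_i$. We include step $k$ in step $k-1$ as the perturbation $(1-s_{jk})\Pi u_k$, whose norm is at most $2\|u_k\|$.

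For this block, $E_{I_k}=E_{I_k}e^{-3L}$. Lemma D.3(b) thus gives
$$\|E_{I_k}(1-s_{jk})\Delta_j\|^2\le C\|u_k\|^2+C\sum_{i\in I_k}\|\omega_{ik}(1-s_{jk})u_i\|^2,\tag{14}$$
where
$$\omega_{ik}=\exp\Big(-\frac{\Lambda_{[j-1]\setminus\{i,k\}}}{j-2}\Big).$$

Now fix $i<j$, and work with the block $J=[j-1]\setminus\{i\}$, also of size $j-2$. For $k\in J$ we have $\omega_{ik}=e^{L_k}e^{-L}$, and $\omega_{ik}$ commutes with $s_{jk}$. Hence
$$\|\omega_{ik}(1-s_{jk})u_i\|\le\|(1-s_{jk})e^{-L}u_i\|+2\|(e^{L_k}-1)e^{-L}u_i\|.$$
Since $(e^x-1)^2\le Cx$ on $[0,2]$, the squares of the last term sum over $k\in J$ to at most
$$C\langle u_i,Le^{-2L}u_i\rangle\le C\|u_i\|^2.$$

For the other term, write $\lambda_l=\Lambda_{[l]\setminus\{i\}}$. These operators commute with one another, because $\Lambda_U$ commutes with every permutation of $U$. We have $\lambda_j-\lambda_{j-1}=\sum_{k\in J}(1-s_{jk})$, so
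$$\sum_{k\in J}\|(1-s_{jk})e^{-L}u_i\|^2=2\big\langle u_i,(\lambda_j-\lambda_{j-1})e^{-2\lambda_{j-1}/(j-2)}u_i\big\rangle.$$

*Summing over $j$.* Combining these bounds with (12)–(14) yields
$$\sum_{j\ge3}\|P_j\Delta_j\|^2\le C\sum_i\langle u_i,\Omega_iu_i\rangle,$$
where
$$\Omega_i=\sum_{\max\{i,2\}<j\le S}\frac{1+(\lambda_j-\lambda_{j-1})e^{-2\lambda_{j-1}/(j-2)}}{j-2}.$$
For fixed $i$, simultaneous diagonalization lets us treat the $\lambda_j$ as nonnegative numbers satisfying $0\le\lambda_j-\lambda_{j-1}\le2(j-2)$.

Consider the terms with $r<j\le2r$, where $r\ge2$. For these,
$$\frac1{j-2}\le\frac3r,\qquad\frac2{j-2}\ge\frac1r,\qquad\lambda_j-\lambda_{j-1}\le4r.$$
Their sum is therefore at most
$$3+3e^4\sum_j\int_{\lambda_{j-1}/r}^{\lambda_j/r}e^{-x}\,dx\le3+3e^4.$$
At most $1+\log_2(S/i)$ such ranges cover the sum defining $\Omega_i$. Hence $\Omega_i\le C(1+\log(S/i))$, which proves the lemma. ∎

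## E Technical Lemmas

**Lemma E.1 (Maximal correlation).** *Let $\rho=\rho(U,V)$.*

*(a) (Rényi, 1959.) The number $\rho$ is the norm of $h(U)\mapsto\mathbb E[h(U)\mid V]$ on centered functions. Consequently, for nonconstant $U$,*
$$1-\rho^2=\inf_h\frac{\mathbb E\,\mathrm{Var}(h(U)\mid V)}{\mathrm{Var}\,h(U)},$$
*and $\rho$ cannot increase when either variable is passed through a Markov kernel.*

*(b) (Kolmogorov and Rozanov, 1960.) For jointly Gaussian vectors, $\rho$ is the largest correlation between linear functions of $U$ and of $V$.*

*(c) Every square-integrable $h(U,V)$ satisfies*
$$(1-\rho)\,\mathrm{Var}\,h\le\mathbb E\,\mathrm{Var}(h\mid U)+\mathbb E\,\mathrm{Var}(h\mid V).$$

Part (c) is the standard inequality $\|P+Q\|\le1+\|PQ\|$ for two orthogonal projections, applied to the two conditional expectations on centered functions.

**Lemma E.2 (Gamma scale model).** *Let $G_\alpha$ and $G_\beta$ be independent unit-rate Gamma variables with shapes $\alpha>2$ and $\beta>0$. For $c>0$, set $v=c/G_\alpha$ and $Y=vG_\beta$. Then*
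$$\rho(v,Y)^2\le\frac{\beta}{\alpha+\beta-1}.$$

*Proof.* We use the standard passage from Lipschitz contraction to a spectral gap (see Ollivier, 2009). The self-adjoint operator $Qh=\mathbb E[\mathbb E[h(v)\mid Y]\mid v]$ has norm $\rho(v,Y)^2$ on centered functions. Conjugacy gives
$$Qh(v)=\mathbb E\,h\Big(\frac{c+vG_\beta}{G_{\alpha+\beta}}\Big),$$
with independent Gamma variables. Thus $Q$ multiplies Lipschitz constants by at most $\kappa=\beta/(\alpha+\beta-1)$. Since $v$ has finite variance, $\|Q^nh\|=O(\kappa^n)$ for every centered Lipschitz $h$. The spectral measure of such an $h$ is therefore supported in $[0,\kappa]$. These functions are dense among centered functions, which proves the bound. ∎

**Lemma E.3 (Chernoff, 1952).** *If $f$ and $g$ are densities of mutually absolutely continuous laws, then*
$$\lim_{S\to\infty}\frac1S\log\int\min\{f^{\otimes S},g^{\otimes S}\}=\log\inf_{0\le s\le1}\int f^sg^{1-s}.$$

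**Lemma E.4 (Gaussian matrices).** *Let $X$ be an $r\times d$ matrix with independent standard normal entries. Then $\mathbb E\|X\|\le\sqrt r+\sqrt d$ (Davidson and Szarek, 2001). If $r\ge d+2$, the inverse Wishart mean is $\mathbb E(X^\top X)^{-1}=I_d/(r-d-1)$.*
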